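# Exact convergence rates of the doubly augmented Lagrangian method for Lipschitz stable problems in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the doubly augmented Lagrangian method for convex problems $\min g(x)$ subject to $-G(x)\in K$, where $G:B_0\to B_1$ acts between infinite dimensional reflexive Banach spaces. The inverse of the saddle-point operator is assumed Lipschitz continuous at zero, and the regularization parameters are bounded. In Hilbert spaces these hypotheses give linear convergence. For $B_0=L^{p_0}$, $B_1=L^{p_1}$ and the usual power regularizers, we prove that the Bregman distance to the solution is $O(k^{-1/\gamma})$, where $\gamma=(2/p_0-1)_++(1-2/p_1)_+$; the rate is linear when $\gamma=0$. For $\gamma>0$ and constant parameters, no fixed pair of admissible regularizers has a better worst-case rate. In general, a uniform linear rate is attainable if and only if $B_0$ has a 2-uniformly smooth renorming and $B_1$ a 2-uniformly convex one.

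**Keywords:** Augmented Lagrangian, cone constraints, Bregman distance, lower bounds, uniform convexity.
**Mathematics Subject Classification:** 90C25, 90C48, 47J25, 46B20.

## 1 Introduction

Our subject is the speed of multiplier methods for the convex problem

$$\min g(x)\quad\text{s.t.}\quad -G(x)\in K, \tag{1}$$

where $g:B_0\to\mathbb R$, $G:B_0\to B_1$, the spaces $B_0,B_1$ are reflexive, and $K\subset B_1$ is a closed convex cone.

In Euclidean spaces, Rockafellar [11] obtained the doubly augmented Lagrangian method by applying the proximal point method to the saddle-point operator $T_L$ of (1). He proved linear convergence when $T_L^{-1}$ is Lipschitz continuous at zero. An augmented Lagrangian for constraints in $L^p$ appears in [5]. Iusem and Gárciga Otero [7] treated general Banach spaces and cones. The exact form of their method is

$$\lambda_k\big[F'(z^k)-F'(z^{k+1})\big]\in T_L(z^{k+1}),\qquad F(x,y)=f(x)+h(y), \tag{2}$$

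where $z^k=(x^k,y^k)\in B_0\times B_1^*$, $f$ regularizes the primal variable, $h=\frac1r\|\cdot\|^r$, and $0<\lambda_k\le\bar\lambda$.

The Banach space results of [7] concern weak accumulation points and weak convergence. Its rate theorem [7, Theorem 7], which refines [12], is restricted to Hilbert spaces. Under the same Lipschitz hypothesis, it gives linear convergence, and superlinear convergence if $\lambda_k\to0$.

Non-Euclidean rates are known in related settings. Iterated Bregman projections are analyzed in [2], and inexact Bregman versions of Rockafellar's method in [9]. Closest to our work is [1], where the rate of finite dimensional Bregman methods is expressed through a local exponent of the regularizer. That analysis needs a form of strong monotonicity at the solution, which a saddle-point operator generally lacks.

We determine how far the Hilbert space rates extend. Throughout we assume the Lipschitz hypothesis and, unless stated otherwise, measure the error by the Bregman distance $E_k=D_F(\bar z,z^k)$ to the KKT pair $\bar z$.

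Our first result is an upper bound. Suppose that $f'$ and $h'$ are Hölder continuous on bounded sets, with exponents $a-1$ and $b-1$. Suppose also that $\max\{a,b\}=2$, or that one regularizer is the usual one of a Lebesgue space. Then

$$E_k=O(k^{-1/\gamma}),\qquad \gamma=\frac2a+\frac2b-2, \tag{3}$$

with linear convergence if $\gamma=0$. For $B_0=B_1=L^p$ and $p>2$ this is $O(k^{-p/(p-2)})$, whereas transposing the one-step argument used in Hilbert spaces yields only $O(k^{-1/(p-2)})$. The gain comes from the saddle structure, which forces the error to pass between the primal and dual variables. This is similar in spirit to hypocoercivity [13].

Our second result is a lower bound for every fixed pair of regularizers satisfying hypotheses H1–H4 of [7], in infinite dimensional spaces and with constant $\lambda_k$. It shows that (3) is optimal in Lebesgue spaces. It also gives a converse: if $B_0$ is 2-uniformly smooth and $p>2$, the worst-case rate $O(k^{-p/(p-2)})$ is attainable exactly when $B_1$ has an equivalent $p$-uniformly convex norm. If $B_0=B_1$, a uniform linear rate is attainable exactly when this space is isomorphic to a Hilbert space.

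In these lower bounds the problem may depend on $k$. For the power regularizers of $L^p$, $p\ne2$, we also give a single problem which attains the rate. On that problem, letting $\lambda_k$ tend to zero polynomially does not produce even linear convergence.

## 2 Preliminary results

All Banach spaces $B,B_0,B_1$ are real, reflexive and infinite dimensional. Products carry the norm $(\|x\|^2+\|y\|^2)^{1/2}$, $L^p$ means $L^p(0,1)$, and $a^*=a/(a-1)$. The letters $C,c$ denote positive constants which may change from line to line.

For a convex, Fréchet differentiable $\phi:B\to\mathbb R$, let $D_\phi(x',x)=\phi(x')-\phi(x)-\langle\phi'(x),x'-x\rangle$. We call $\phi$ a *regularizer* if it satisfies the hypotheses of [7]:

H1: Each function $D_\phi(x,\cdot)$ has bounded sublevel sets.

H2: For each $t>0$, $D_\phi(x',x)$ is bounded away from zero when $x$ ranges over a bounded set and $\|x'-x\|=t$.

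H3: $\phi'$ is uniformly continuous on bounded sets (hence bounded on them).

H4: $\phi'$ is surjective.

We shall use the identity

$$\langle\phi'(x_1)-\phi'(x_2),x_3-x_4\rangle=D_\phi(x_3,x_2)+D_\phi(x_4,x_1)-D_\phi(x_3,x_1)-D_\phi(x_4,x_2). \tag{4}$$

Let $1<a\le2$. We say that $\phi$ is *$a$-smooth* if on each bounded set $D_\phi(x',x)\le C\|x'-x\|^a$. We say that $\phi$ is *metric* if $\sqrt{D_\phi}$ lies between two positive multiples of a metric on $B$.

A norm is *$a$-uniformly smooth* if its modulus of smoothness is $O(t^a)$, and *$p$-uniformly convex* if its modulus of convexity is at least $ct^p$. The latter holds if and only if the dual norm is $p^*$-uniformly smooth [6]. The following facts are standard.

**Proposition 1.**

*i) If $\phi$ is an $a$-smooth regularizer, then $\|\phi'(x)-\phi'(x')\|\le CD_\phi(x,x')^{1/a^*}$ on each bounded set.*

*ii) On $L^p$, the regularizer $\frac1r\|\cdot\|^r$, $r>1$, is $\min\{r,p,2\}$-smooth. It is metric if $r=p$.*

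*iii) $B$ has an $a$-smooth regularizer if and only if it has an equivalent $a$-uniformly smooth norm.*

**Proof.** For (i), let $\|d\|=D_\phi(x,x')^{1/a}$. Then

$$0\le D_\phi(x+d,x')\le D_\phi(x,x')+\langle\phi'(x)-\phi'(x'),d\rangle+C\|d\|^a,$$

and we minimize over the direction of $d$.

In a uniformly convex and uniformly smooth space, $\frac1r\|\cdot\|^r$ satisfies H1–H4 [7, Section 3.2]. It is $\min\{r,a\}$-smooth if the norm is $a$-uniformly smooth [14]. This gives the first claim in (ii). For the second, compare the scalar Bregman distance of $|s|^p/p$ with $(m(s)-m(s'))^2$, where $m(s)=|s|^{p/2}\operatorname{sgn}s$ is the Mazur map. Both functions are $p$-homogeneous and positive off the diagonal. Their ratio has a finite positive limit at nonzero points of the diagonal. Hence they are comparable, and we integrate.

For (iii), let $\phi$ be an $a$-smooth regularizer. Let $\psi$ be a multiple of $D_\phi(x,0)+D_\phi(-x,0)$ which exceeds 1 on the unit sphere, and let $|\cdot|$ be the equivalent norm with unit ball $\{\psi\le1\}$. If $|x|=1$, then $\langle\psi'(x),x\rangle\ge1$, and for $d\in\ker\psi'(x)$ with $\|d\|\le1$ we have $|x+d|\le\psi(x+d)\le1+C\|d\|^a$. Splitting an arbitrary small $d$ along $\mathbb Rx\oplus\ker\psi'(x)$ gives $|x+d|+|x-d|\le2+C\|d\|^a$.

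Conversely, suppose that $B$ has an equivalent $a$-uniformly smooth norm. Such norms are then dense among the equivalent norms, and $B$ also has an equivalent uniformly convex norm [6]. Take a sequence of the former converging to the latter, and add their squares with rapidly decreasing positive weights. The sum is the square of a norm with both properties, so it is an $a$-smooth regularizer. □

By (i), $a$-smoothness is equivalent to Hölder continuity of $\phi'$ with exponent $a-1$ on bounded sets.

The lower bounds will use lines along which a regularizer is strongly curved. Given $\bar x$ and a unit vector $e$, let $\mu$ be the Stieltjes measure of the continuous, strictly increasing function $s\mapsto\langle\phi'(\bar x+se),e\rangle$. Then

$$D_\phi(\bar x,\bar x+te)=\int_0^t s\,d\mu(s)\qquad(t>0). \tag{5}$$

In particular, $D_\phi(\bar x,\cdot)$ increases strictly along rays from $\bar x$. We call $(\bar x,e)$ a *well of depth $E$ and width $t$*, with center $\bar x$, if $D_\phi(\bar x,\bar x\pm te)\ge E$ for both signs.

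**Lemma 1.** *If a regularizer $\phi$ is not $b$-smooth, where $1<b\le2$, then it has wells with bounded centers, depths $E_n\to0$ and widths $o(E_n^{1/b})$.*

**Proof.** Fix a ball on which $b$-smoothness fails. Suppose that $\min_\pm D_\phi(\bar x,\bar x\pm te)\le At^b$ for some $A$ and every segment $I=[\bar x-te,\bar x+te]$ in this ball. By (5), one of the outer thirds of $I$ has measure at most $3At^{b-1}$. Remove it and repeat on the remaining segment. Since $\mu$ has no atoms,

$$\mu(I)\le3At^{b-1}\sum_{j\ge0}(2/3)^{j(b-1)}.$$

The Bregman distance between the endpoints of $I$ is at most $2t\mu(I)\le Ct^b$, a contradiction. Thus there are segments in the ball giving wells with $E_n/t_n^b\to\infty$. As $\phi'$ is bounded there, $E_n\le Ct_n$. Hence $t_n\to0$ and $E_n\to0$. □

We say that $B$ *contains $\ell_a^n$ uniformly* if for every $n$ it has a subspace at Banach–Mazur distance at most 2 from $\ell_a^n$. This always holds for $a=2$, by Dvoretzky's theorem [10], and it holds for $B=L^a$. The first half of the next proof adapts a classical argument against smooth bump functions on $\ell_a$ (cf. [3]).

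**Lemma 2.** *Let $B$ contain $\ell_a^n$ uniformly, $1<a\le2$, and let $\phi$ be a regularizer on $B$. There is $C$ such that, for every sufficiently small $E>0$, $\phi$ has a well of depth $E$ and width $CE^{1/a}$ whose center has norm at most 5.*

**Proof.** Assume that $\phi(0)=0$ and $\phi'(0)=0$. By H2 there is $\kappa>0$ such that $\phi(x)>2\kappa$ whenever $\|x\|\ge1/2$. Fix $t\in(0,1]$ and put $n=\lceil t^{-a}\rceil$, so that $1\le nt^a\le2$. Choose three dimensional subspaces $V_1,\dots,V_n$ such that

$$\tfrac12\Big(\sum\|d_i\|^a\Big)^{1/a}\le\Big\|\sum d_i\Big\|\le2\Big(\sum\|d_i\|^a\Big)^{1/a}\qquad(d_i\in V_i).$$

Start from $x_0=0$. As long as possible, set $x_i=x_{i-1}+d_i$, where

$$d_i\in V_i\cap\ker\phi'(x_{i-1}),\qquad\|d_i\|=t,\qquad D_\phi(x_i,x_{i-1})\le\kappa t^a.$$

Completing $n$ steps would give $\|x_n\|\ge1/2$ and $\phi(x_n)\le2\kappa$, which is impossible. So there are a point $x_*$ with $\|x_*\|\le4$ and a plane $V$ on which

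$$\psi(d)=D_\phi(x_*+d,x_*)/(\kappa t^a)$$

exceeds 1 whenever $\|d\|=t$.

The convex body $S=\{d\in V:\psi(d)\le1\}$ lies in $\{\|d\|\le t\}$. By John's theorem [10], there are a Euclidean norm $|\cdot|$ on $V$ and a point $o$ such that $S$ lies between the discs of radii 1 and 2 centered at $o$. Since $0\in S$, we have $|d|\le4$ on $S$. By convexity, $\psi(d)\ge|d|/4$ for $|d|\ge4$.

Let $m$ maximize $\psi(d)-4|d-o|^2$ on $S$. As $0\le\psi\le1$ on $S$, we have $|m-o|\le1/2$. Choose $e\in V$ with $|e|=1$ and $\langle\psi'(m),e\rangle=0$, and put $\chi(s)=\psi(m+se)-\psi(m)$. Maximality gives $\chi(s)\le4s^2$ for $|s|\le1/2$.

On the other hand $|m\pm12e|\ge8$, so that $\chi(\pm12)\ge1$ and $\pm\chi'(\pm12)\ge1/12$. Therefore

$$D_\chi(0,\pm12)=\sup_s\{s\chi'(\pm12)-\chi(s)\}\ge\max_{0\le s\le1/2}\Big(\frac s{12}-4s^2\Big)=\frac1{2304}.$$

Finally $\|e\|\le t$, because $o\pm e\in S$. Thus $x_*+m$ is the center of a well of depth $\kappa t^a/2304$ and width $12t$. □

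## 3 Lipschitz stable cone-constrained problems

As in [7], $g$ is convex, $G$ is $K$-convex, and both are Fréchet differentiable. Let $K^*$ be the positive dual cone of $K$, and put

$$L(x,y)=g(x)+\langle y,G(x)\rangle,\qquad T_L(x,y)=\big(L'_x(x,y),\,-G(x)+N_{K^*}(y)\big).$$

The operator $T_L$ is maximal monotone. Its zeros are the KKT pairs, that is, the saddle points of $L$ on $B_0\times K^*$ [7, Proposition 5].

We call the problem *$(\theta,\delta)$-stable* if it has a KKT pair $\bar z=(\bar x,\bar y)$ such that

$$\|z-\bar z\|\le\theta\|v\|\qquad\text{whenever } v\in T_L(z),\ \|v\|\le\delta. \tag{6}$$

This is Lipschitz continuity of $T_L^{-1}$ at zero. We allow $\delta=\infty$.

### 3.1 Some error bounds

For $(u,w)\in T_L(x,y)$ we write

$$X=x-\bar x,\qquad Y=y-\bar y,\qquad\varepsilon=\langle u,X\rangle+\langle w,Y\rangle\ge0.$$

The next inequality is the only consequence of the Lagrangian structure that the upper bound needs.

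**Proposition 2.** *If $(u,w)\in T_L(x,y)$ and $(u',w')\in T_L(x',y')$, then*

$$\langle u,X'\rangle+\langle w',Y\rangle\le\varepsilon+\varepsilon'. \tag{7}$$

**Proof.** The subgradient inequalities at the two points give

$$L(x',y)\ge L(x,y)+\langle u,x'-x\rangle\ge L(x,\bar y)-\langle w,Y\rangle+\langle u,x'-x\rangle,$$

$$L(x',y)\le L(x',y')+\langle w',y'-y\rangle\le L(\bar x,y')+\langle u',X'\rangle+\langle w',y'-y\rangle.$$

Combine them with $L(\bar x,y')\le L(x,\bar y)$. □

It follows that the dual error is controlled by the primal residual, and vice versa.

**Corollary 1.** *Let the problem be $(\theta,\delta)$-stable. Let $(X,Y,u,w,\varepsilon)$ be a convex combination of quintuples associated with points of the graph of $T_L$, and assume that $\|X\|,\|Y\|\le2\rho$. Then, with $C=C(\theta,\delta,\rho)$,*

$$\|Y\|\le C(\|u\|+\sqrt\varepsilon),\qquad\|X\|\le C(\|w\|+\sqrt\varepsilon). \tag{8}$$

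**Proof.** Inequality (7) is preserved by convex combinations of the unprimed data. It can be written as

$$\langle v'-(u,0),\,z'-(\bar x,\bar y+Y)\rangle\ge-\varepsilon\qquad\text{for all }v'\in T_L(z').$$

For a maximal monotone operator in a reflexive space, this implies that some $v'\in T_L(z')$ satisfies $\|v'-(u,0)\|\le\sqrt\varepsilon$ and $\|z'-(\bar x,\bar y+Y)\|\le\sqrt\varepsilon$ (the Brøndsted–Rockafellar property; see [4]).

If $\|u\|+\sqrt\varepsilon\le\delta$, then (6) gives $\|Y\|\le\theta(\|u\|+\sqrt\varepsilon)+\sqrt\varepsilon$. Otherwise $\|Y\|\le(2\rho/\delta)(\|u\|+\sqrt\varepsilon)$. The bound for $X$ follows in the same way, averaging the primed data. □

### 3.2 The method and its order

Let $f$ and $h$ be regularizers on $B_0$ and $B_1^*$, and take $\sigma\in[0,1)$ and $0<\lambda_k\le\bar\lambda$. A *run* consists of sequences such that

$$v^k=(u^k,w^k)\in T_L(\tilde z^k),\qquad F'(z^{k+1})=F'(z^k)-\lambda_k^{-1}v^k,\qquad D_F(\tilde z^k,z^{k+1})\le\sigma D_F(\tilde z^k,z^k). \tag{9}$$

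Algorithm II of [7] generates runs [7, Proposition 9]. A run is *exact* if $\tilde z^k=z^{k+1}$, which gives (2). Each starting point has a unique exact run, by [7, Theorem 1] and strict convexity. Exact steps are admissible in both Algorithms I and II of [7], so lower bounds for exact runs apply to both.

Let $X^k,Y^k,\varepsilon_k$ be associated with $(\tilde z^k,v^k)$. Put $E_k=D_F(\bar z,z^k)$ and $\Delta_k=E_k-E_{k+1}$. By (4),

$$\Delta_k=\lambda_k^{-1}\varepsilon_k+D_F(\tilde z^k,z^k)-D_F(\tilde z^k,z^{k+1}),$$

and so

$$\lambda_k^{-1}\varepsilon_k\le\Delta_k,\qquad D_F(\tilde z^k,z^k)+D_F(\tilde z^k,z^{k+1})\le\frac{1+\sigma}{1-\sigma}\Delta_k. \tag{10}$$

Thus $E_k$ is nonincreasing, and runs are bounded by H1 and H2. A run has *radius $\rho$* if $\bar z$ and all $z^k,\tilde z^k$ have norm at most $\rho$.

We say that $(f,h)$ has *order $\gamma\ge0$* if for all $\theta,\delta,\bar\lambda,\sigma,\rho$ there is $C$ such that every run of radius $\rho$ on a $(\theta,\delta)$-stable problem satisfies

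$$E_k\le E_0/2\qquad\text{whenever }kE_0^\gamma\ge C. \tag{11}$$

For $\gamma>0$, applying (11) to successive tails of the run and adding the halving times gives $E_k\le Ck^{-1/\gamma}$. Order 0 means a *uniform linear rate*: $E_k\le Ce^{-ck}E_0$.

## 4 Convergence rate analysis

### 4.1 The upper bound

**Theorem 1.** *Let $f$ be $a$-smooth and $h$ be $b$-smooth, with $a,b\in(1,2]$. If at least one of them is 2-smooth or metric, then $(f,h)$ has order $\gamma=2/a+2/b-2$.*

**Proof.** Relations (7)–(10) are symmetric in the two variables, so we may assume that $f$ is 2-smooth or metric. Consider the first $n$ steps of a run with $E=E_0>0$. Note that $E$ is bounded in terms of $\rho$. Put

$$\Delta=E_0-E_n,\qquad c_k=\lambda_k^{-1},\qquad\tau=\sum_{k<n}c_k\ge n/\bar\lambda,$$

and denote by $\mathsf M\alpha^k=\tau^{-1}\sum_{k<n}c_k\alpha^k$ the weighted mean of a sequence. We claim that

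$$E\le C\Theta,\qquad\text{where}\quad\Theta=\frac{E^{1-\gamma/2}}n+E^{(1-\gamma)/2}\sqrt{\frac\Delta n}+n\Delta. \tag{12}$$

Let $\xi^k=f'(x^k)-f'(\bar x)$ and $\eta^k=h'(y^k)-h'(\bar y)$. By Proposition 1(i),

$$\|\xi^k\|\le CE^{1/a^*},\qquad\|\eta^k\|\le CE^{1/b^*}. \tag{13}$$

The exponents $1/a^*$ and $1/b^*$ add up to $1-\gamma/2$, and each is at least $(1-\gamma)/2$. Moreover $\mathsf Mu^k=(\xi^0-\xi^n)/\tau$, $\mathsf Mw^k=(\eta^0-\eta^n)/\tau$ and $\mathsf M\varepsilon_k\le\Delta/\tau$. Hence Corollary 1 gives

$$E^{1/a^*}\|\mathsf MX^k\|+E^{1/b^*}\|\mathsf MY^k\|\le C\Theta. \tag{14}$$

Put $P=\mathsf M\langle\xi^{k+1},X^k\rangle$ and $Q=\mathsf M\langle\eta^{k+1},Y^k\rangle$. By (4),

$$\langle\xi^{k+1},X^k\rangle+\langle\eta^{k+1},Y^k\rangle\ge E_{k+1}-D_F(\tilde z^k,z^{k+1}).$$

Averaging and using (10), we get

$$E\le P+Q+C\Delta. \tag{15}$$

Next we compare $P$ and $Q$. By (7), $\langle u^l,X^k\rangle+\langle w^k,Y^l\rangle\le\varepsilon_k+\varepsilon_l$. Multiply by $c_kc_l$ and sum over $0\le k<l<n$. The left side telescopes, and we obtain

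$$\sum_kc_k\langle\xi^{k+1}-\xi^n,X^k\rangle+\sum_lc_l\langle\eta^0-\eta^l,Y^l\rangle\le\tau\Delta.$$

Summing over $l<k$ gives the symmetric inequality. In view of (13) and (14),

$$P\le\mathsf M\langle\eta^k-\eta^0,Y^k\rangle+C\Theta,\qquad Q\le\mathsf M\langle\xi^k-\xi^0,X^k\rangle+C\Theta. \tag{16}$$

Suppose first that $f$ is 2-smooth. Proposition 1(i) and (10) give $c_k\|u^k\|=\|\xi^k-\xi^{k+1}\|\le C\sqrt{\Delta_k}$. Apply (8) at each step, and then the Cauchy–Schwarz inequality:

$$\mathsf M\|Y^k\|\le C\big(\sqrt{n\Delta}/\tau+\sqrt{\Delta/\tau}\big)\le C\sqrt{\Delta/n}.$$

By (13), $Q\le C\Theta$. The first inequality in (16) likewise gives $P\le C\Theta$.

Suppose now that $f$ is metric. By (10) and the triangle inequality, the Bregman distance between any two of the points $x^0,\tilde x^0,x^1,\dots,x^n$ is at most $C(\sum_{k<n}\sqrt{\Delta_k})^2\le Cn\Delta$. Take $\alpha^k=\xi^{k+1}$ or $\alpha^k=\xi^k-\xi^0$. In both cases (4) gives $\langle\alpha^k-\alpha^l,X^k-X^l\rangle\le Cn\Delta$. Therefore, by (13) and (14),

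$$\mathsf M\langle\alpha^k,X^k\rangle=\langle\mathsf M\alpha^k,\mathsf MX^k\rangle+\frac1{2\tau^2}\sum_{k,l<n}c_kc_l\langle\alpha^k-\alpha^l,X^k-X^l\rangle\le C\Theta.$$

The first choice of $\alpha^k$ bounds $P$, and the second bounds $Q$ through (16). In either case, (15) proves (12).

Now take $n=\lceil C_1E^{-\gamma/2}\rceil$, with $C_1\ge1$ so large that the first term of $C\Theta$ is at most $E/2$. Then $E\le C(\sqrt{nE\Delta}+n\Delta)$, and hence $\Delta\ge cE/n$.

This applies to every tail of the run. While the error remains in $[E_0/2,E_0]$, each block of at most $CE_0^{-\gamma/2}$ steps lowers it by at least $cE_0^{1+\gamma/2}$. It is therefore halved within $CE_0^{-\gamma}$ steps. □

### 4.2 Lower bounds

We begin with a planar system. Its orbits rotate with angular speed at most of order $\omega$, and need order $\omega^{-2}$ steps to lose half of their energy.

**Lemma 3.** *Let $\phi,\psi\in C^1(\mathbb R)$ be strictly convex, with $\phi'(0)=\psi'(0)=0$, $D_\phi(0,\pm1)\ge1$ and $D_\psi(0,\pm1)\ge1$. Let $0<\omega\le1/32$ and suppose that*

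$$\phi'(x_{k+1})=\phi'(x_k)-\omega y_{k+1},\qquad\psi'(y_{k+1})=\psi'(y_k)+\omega x_{k+1}. \tag{17}$$

*Put $H_k=D_\phi(0,x_k)+D_\psi(0,y_k)$ and $k_*=\lfloor(12\omega)^{-2}\rfloor$. If $H_0=1$, then*

*i) $H_{k_*}>1/2$,*

*ii) $|\phi'(x_j)|\ge1/4$ for some $j\ge k_*$.*

**Proof.** Write $\xi_k=\phi'(x_k)$ and $\eta_k=\psi'(y_k)$. By (4),

$$H_k-H_{k+1}=D_\phi(x_{k+1},x_k)+D_\psi(y_{k+1},y_k)\ge0.$$

Hence $|x_k|,|y_k|\le1$, and $\xi_k,\eta_k$ change by at most $\omega$ per step. By convexity,

$$H_k\le|\xi_k|+|\eta_k|,\qquad H_k-H_{k+1}\le\omega\big(|x_{k+1}-x_k|+|y_{k+1}-y_k|\big). \tag{18}$$

Consider an interval of indices on which $x_k$ has constant sign. There $y_k$ is monotone, so $x_k$ consists of at most two monotone pieces. Each sequence has total variation at most 2, and by (18) $H_k$ drops by at most $4\omega$ on the whole interval. The same holds if $y_k$ has constant sign.

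If $H_k>1/2$, one of $|\xi_k|,|\eta_k|$ exceeds $1/4$. That variable keeps its sign during the next $\lfloor1/(4\omega)\rfloor$ steps. By induction, $\lfloor1/(9\omega)\rfloor$ consecutive blocks of this length lose at most $4/9$ in total. They contain at least $k_*$ steps, which proves (i).

For (ii), let $j\ge k_*$ be the first index with $|\eta_j|\le1/8$. It exists, since otherwise $y_k$ would keep its sign and stay away from zero, making $\xi_k$ unbounded. The sign of $y_k$ is constant on $[k_*,j]$. Thus $|\xi_j|\ge1/2-4\omega-1/8\ge1/4$. □

Next we reproduce this system inside a problem of the form (1).

**Proposition 3.** *Let $(\bar x,e)$ and $(\bar y,d)$ be wells of $f$ and $h$, of depth $E$ and widths $\alpha$ and $\beta$. Let $\lambda_k\equiv\lambda$, assume that $\omega=\alpha\beta/(\lambda E)\le1/32$, and put $k_*=\lfloor(12\omega)^{-2}\rfloor$. There is a $(2,\infty)$-stable problem, with $G$ affine, $K$ a closed subspace and KKT pair $(\bar x,\bar y)$, which has an exact run such that*

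*i) $E_0=E$ and $E_{k_*}>E/2$,*

*ii) $\|x^j-\bar x\|\ge\sqrt E/6$ for some $j\ge k_*$, provided that $B_0$ is a Hilbert space, $f=\frac12\|\cdot\|^2$ and $\alpha=\sqrt{2E}$.*

**Proof.** Let $V\subset B_1^*$ be a two dimensional subspace containing $\bar y$ and $d$. Let $K\subset B_1$ be its annihilator, so that $K^*=V$. Choose the following:

- unit vectors $e^*\in B_0^*$ and $d^*\in B_1$ with $\langle e^*,e\rangle=\langle d,d^*\rangle=1$;
- $e_1\in\ker e^*$ and $e_1^*\in B_0^*$ with $\langle e_1^*,e_1\rangle=1$ and $\langle e_1^*,e\rangle=0$;
- $d_1^*\in B_1$ which annihilates $d$ but not $V$;
- an equivalent Fréchet differentiable norm $|\cdot|$ on $B_0$, which exists by reflexivity [6].

With $X=x-\bar x$, $\Pi X=X-\langle e^*,X\rangle e$ and a large parameter $N$, define

$$G(x)=\langle e^*,X\rangle d^*+N\langle e_1^*,X\rangle d_1^*,\qquad g(x)=\frac N2|\Pi X|^2-\langle\bar y,G(x)\rangle.$$

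Then $L(x,y)=\frac N2|\Pi X|^2+\langle Y,G(x)\rangle$, and $\bar z=(\bar x,\bar y)$ is a KKT pair. If $v=(u,w)\in T_L(z)$, then $Y\in V$ and

$$\langle u,e\rangle=\langle Y,d^*\rangle,\qquad\langle w,d\rangle=-\langle e^*,X\rangle,\qquad\langle v,z-\bar z\rangle=N|\Pi X|^2. \tag{19}$$

Evaluating $u$ at $e_1$ gives $|\langle Y,d_1^*\rangle|\le C(|\Pi X|+\|u\|/N)$. On $V$ we also have $\|Y-\langle Y,d^*\rangle d\|\le C|\langle Y,d_1^*\rangle|$. Put $\pi(z)=(\langle e^*,X\rangle e,\langle Y,d^*\rangle d)$. It follows that

$$\|\pi(z)\|\le\|v\|,\qquad\|z-\bar z-\pi(z)\|\le C\Big(\sqrt{\|v\|\,\|z-\bar z\|/N}+\|v\|/N\Big), \tag{20}$$

with $C$ independent of $N$. So the problem is $(2,\infty)$-stable for large $N$.

Start the exact run at $z^0=(\bar x+\alpha x_0e,\bar y)$, with $x_0\in(0,1]$ chosen so that $E_0=E$. By H1 and H3, $z^k$ and $v^k$ are bounded independently of $k$ and $N$. By (20) and a diagonal argument, there is a sequence $N\to\infty$ along which each $z^k$ converges in norm to a point $(\bar x+\alpha x_ke,\ \bar y+\beta y_kd)$.

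Pass to the limit in the first two equations of (19). This gives (17), with

$$\phi(s)=D_f(\bar x+\alpha se,\bar x)/E,\qquad\psi(s)=D_h(\bar y+\beta sd,\bar y)/E,$$

and $E_k\to EH_k$. Lemma 3(i) now proves (i) for large $N$. In case (ii) we have $\phi(s)=s^2$, so Lemma 3(ii) gives $\alpha|x_j|\ge\sqrt{2E}/8>\sqrt E/6$. This strict inequality also persists for large $N$. □

If the centers stay in a bounded set and $E$ is small enough, then H2 and (5) keep both components of these runs within distance 1 of the centers. The runs therefore have a common radius.

**Theorem 2.** *Let $a,b\in(1,2]$ and $\gamma=2/a+2/b-2$. Suppose that $B_0$ contains $\ell_a^n$ uniformly, and let $f,h$ be arbitrary regularizers.*

*i) Suppose that $B_1^*$ contains $\ell_b^n$ uniformly and $\gamma>0$. For each $\lambda>0$ there is $c>0$ with the following property. For every $k\ge1$, some $(2,\infty)$-stable problem has an exact run of radius 9, with constant parameter $\lambda$, such that $E_k\ge ck^{-1/\gamma}$.*

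*ii) If $(f,h)$ has order $\gamma$, then $h$ is $b$-smooth.*

*The theorem also holds with the roles of $(B_0,f)$ and $(B_1^*,h)$ exchanged.*

**Proof.** For (i), Lemma 2 supplies wells of every small depth $E$ for both regularizers, with $\omega\le CE^{\gamma/2}$. Take $E=(\kappa/k)^{1/\gamma}$, with $\kappa>0$ small and independent of $k$. Then $\omega\le1/32$ and $k_*\ge k$, so Proposition 3 gives $E_k>E/2$. The radius is at most $6\sqrt2<9$.

For (ii), suppose that $h$ is not $b$-smooth. Lemma 1 gives wells of $h$ with depths $E\to0$ and widths $o(E^{1/b})$. Lemma 2 gives wells of $f$ with the same depths and widths $CE^{1/a}$. With $\lambda=1$ we get $\omega=o(E^{\gamma/2})$, and so $k_*E^\gamma\to\infty$. Since $E_{k_*}>E/2$, this contradicts (11).

The last assertion follows because Proposition 3(i) depends on the widths only through $\alpha\beta$. □

### 4.3 Exact rates

We now combine the two bounds, beginning with Lebesgue spaces.

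**Theorem 3.** *Let $B_0=L^{p_0}$ and $B_1=L^{p_1}$, with $p_0,p_1\in(1,\infty)$, and put*

$$\gamma=\Big(\frac2{p_0}-1\Big)_++\Big(1-\frac2{p_1}\Big)_+.$$

*The regularizers $f=\frac1{p_0}\|\cdot\|^{p_0}$ and $h=\frac1r\|\cdot\|^r$, with $r\ge\min\{p_1^*,2\}$, have order $\gamma$. If $\gamma>0$, every pair of regularizers obeys the lower bound of Theorem 2(i), so no pair has smaller order.*

**Proof.** Take $a=\min\{p_0,2\}$ and $b=\min\{p_1^*,2\}$, and apply Proposition 1(ii) and Theorems 1 and 2(i). □

In general spaces, attainability of a rate is a renorming property.

**Theorem 4.**

*i) Some pair of regularizers has a uniform linear rate if and only if $B_0$ has an equivalent 2-uniformly smooth norm and $B_1$ has an equivalent 2-uniformly convex norm. If $B_0=B_1$, this happens exactly when the space is isomorphic to a Hilbert space.*

*ii) Let $B_0$ have an equivalent 2-uniformly smooth norm, and let $2\le p<\infty$. Some pair of regularizers has order $1-2/p$ if and only if $B_1$ has an equivalent $p$-uniformly convex norm.*

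**Proof.** Sufficiency follows from Proposition 1(iii) and Theorem 1. For necessity, use Theorem 2(ii) with $a=2$, which Dvoretzky's theorem permits. Order $1-2/p$ forces $h$ to be $p^*$-smooth, and order 0 forces both $f$ and $h$ to be 2-smooth. Proposition 1(iii) and duality give the required norms.

Finally, a space with both renormings in (i) has type 2 and cotype 2. By Kwapień's theorem [8], it is isomorphic to a Hilbert space. □

When the primal space is a Hilbert space, we also get the exact rate in norm.

**Theorem 5.** *Let $B_0$ be a Hilbert space, $f=\frac12\|\cdot\|^2$ and $2<p<\infty$. The estimate*

$$\|z^k-\bar z\|\le Ck^{-p/(2p-4)}\qquad(k\ge1) \tag{21}$$

*holds for all exact runs on stable problems, with $C=C(h,\theta,\delta,\bar\lambda,\rho)$, if and only if $h$ is $p^*$-smooth. If $B_1=L^p$, no regularizer $h$ admits such an estimate with a right side that is $o(k^{-p/(2p-4)})$.*

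**Proof.** Put $\gamma=1-2/p$. If $h$ is $p^*$-smooth, Theorem 1 gives $E_k\le Ck^{-1/\gamma}$. We have $\|x^k-\bar x\|\le\sqrt{2E_k}$, and (8) and (10) give $\|y^{k+1}-\bar y\|\le C\sqrt{\Delta_k}\le C\sqrt{E_k}$. This proves (21).

If $h$ is not $p^*$-smooth, use Lemma 1 and Proposition 3(ii), with $\bar x=0$. They give runs of a common radius and indices $j$ such that $\|x^j-\bar x\|\ge\sqrt E/6$ and $jE^\gamma\to\infty$. This contradicts (21).

If $B_1=L^p$, Lemma 2 gives such runs for every $h$, with $jE^\gamma\ge c$ and $E\to0$. This proves the last claim. □

It remains to consider $\lambda_k\to0$. If $f$ and $h$ are 2-smooth, then for an exact run and large $k$ we have

$$E_{k+1}\le C\|z^{k+1}-\bar z\|^2\le C\|v^k\|^2\le C\lambda_k^2E_k,$$

so convergence is superlinear. In $L^p$ with $p\ne2$ this fails on a very simple problem.

**Theorem 6.** *Let $B_0=B_1=L^p$ with $1<p<\infty$ and $p\ne2$. Put $q=p^*$, $f=\frac1p\|\cdot\|^p$, $h=\frac1q\|\cdot\|^q$ and $\gamma=|1-2/p|$. Consider the problem*

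$$\min\,-\langle\bar y,x\rangle\quad\text{s.t.}\quad x-\bar x=0,$$

*where $(\bar x,\bar y)$ is the pair of constant functions $(1,0)$ if $p>2$, and $(0,1)$ if $p<2$. This problem is $(1,\infty)$-stable. For any positive $\lambda_k$, the exact run from a pair of constants $z^0\ne\bar z$ sufficiently near $\bar z$ satisfies*

$$E_k\ge\Big(E_0^{-\gamma}+C\sum_{j<k}\lambda_j^{-2}\Big)^{-1/\gamma}. \tag{22}$$

**Proof.** Here $T_L(x,y)=(y-\bar y,\bar x-x)$, which gives stability. By uniqueness the iterates are constant functions. The two cases are symmetric, so let $p>2$.

If $E_0$ is small, all $x^k$ lie in $[1/2,3/2]$. Put $\xi_k=(x^k)^{p-1}$ and $\eta_k=|y^k|^{q-1}\operatorname{sgn}y^k$. Then $y^k=|\eta_k|^{p-2}\eta_k$ and $|\eta_k|^p\le pE_k$. The iteration gives

$$|\xi_{k+1}-\xi_k|=\frac{|y^{k+1}|}{\lambda_k}\le\frac{CE_{k+1}^{1/q}}{\lambda_k},\qquad|\eta_{k+1}-\eta_k|=\frac{|x^{k+1}-1|}{\lambda_k}\le\frac{CE_{k+1}^{1/2}}{\lambda_k}.$$

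Since $\varepsilon_k=0$ and $2/q=1+\gamma$,

$$\Delta_k=D_F(z^{k+1},z^k)\le C\big(|\xi_{k+1}-\xi_k|^2+E_k^\gamma|\eta_{k+1}-\eta_k|^2\big)\le C\lambda_k^{-2}E_k^\gamma E_{k+1}.$$

Thus $E_{k+1}>0$ and $E_k/E_{k+1}\le1+C\lambda_k^{-2}E_k^\gamma$. As $\gamma<1$, it follows that $E_{k+1}^{-\gamma}\le E_k^{-\gamma}+C\lambda_k^{-2}$. Summation gives (22). □

For constant $\lambda_k$, Theorems 1 and 6 show that $E_k$ is comparable to $k^{-p/|p-2|}$ on this problem. Since $E_k\le C\|z^k-\bar z\|$, even R-linear convergence in norm requires $\sum_{j<k}\lambda_j^{-2}$ to grow exponentially. Neither the linear nor the superlinear conclusion of [7, Theorem 7] therefore carries over to the method (2) in $L^p$, $p\ne2$.

**Remark.** The lower bounds concern regularizers which stay fixed during the run, as in [7]; they do not cover methods which recenter or change them. The upper bounds cover the exact method and Algorithm II of [7], but we have not proved them for inexact steps of Algorithm I. We also do not know whether Theorem 1 holds when neither regularizer is 2-smooth or metric.
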